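# A Short Hardness Proof for Local Monotonicity in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arc of a probabilistic network is monotone if raising the value of the parent always shifts the distribution of the child in the same direction. When the values of the variables have no natural order, one can look for the orderings that maximize the number of monotone arcs, or the number of nodes whose incoming arcs are all monotone. Kwisthout, Bodlaender and Tel showed that, for explicitly given rational probability tables, the decision versions of both problems are NP-complete even with three values per variable, and that the first problem is APX-hard. Their reduction uses six nodes, with six different tables, for each edge of a graph. We give a reduction from Max-Cut that uses one node per edge and a single table, given by a formula. It proves that both problems are NP-complete and APX-hard, already for networks in which every variable has three values and at most two parents.

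## 1 Introduction

Experts often describe the relations in a probabilistic network by their direction: the more advanced a disease, the more likely a positive test. Checking whether the output of a network depends monotonically on its observable variables is intractable in general [vdGBF04]. One can instead inspect the arcs separately and give each a sign, as in qualitative probabilistic networks [Wel90]. These signs depend on how the values of the variables are ordered.

For example, suppose that a test is positive with probability 0.1, 0.7 or 0.4, according to whether an infection is *viral*, *bacterial* or *fungal*. With the values in this order, the arc from the infection to the test is not monotone. It becomes monotone when *fungal* is placed in the middle. A second test may need another value in the middle, so different arcs can compete for the ordering of the same variable.

Kwisthout, Bodlaender and Tel [KBT07, KBT08] studied the resulting optimization problems. Their main theorem [KBT08, Theorem 9] is that Max-Local Monotonicity and Max-Nodes-Local Monotonicity are NP-complete; the proof uses only three values per variable. It is a reduction from Graph 3-Colorability, and we know of no different proof. Each edge is replaced by six nodes and twelve arcs. The six nodes need tables that realize six prescribed patterns of monotone and non-monotone pairs of orderings; one table is displayed and the rest are left to the reader. One then shows that at best nine or eight of the twelve arcs are monotone, depending on whether the edge is properly colored. The same construction gives APX-hardness of Max-Local Monotonicity. A related problem, that of ordering the states of an automaton so that all transitions preserve the order, is also NP-complete [Szy14], but there the set to be ordered has unbounded size.

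In this paper, we prove the theorem with one node and two arcs per edge. We keep the outline of [KBT08]: a vertex becomes a root whose ordering encodes a label, and an edge is tested by a common child of its endpoints. We also use their observation that three distinct probabilities force an ordering of a three-valued parent. The new ingredient is the table of the child. It has two values, each of which forces the parents to have opposite labels if it comes first or last in the child's ordering. Since the two cannot both be in the middle, one of them always does. As a result, we never have to determine the full pattern of monotone pairs of orderings, or to optimize over the orderings of several auxiliary nodes. The only outside results we use are the classical hardness results for Max-Cut.

Section 2 gives the definitions. We prove NP-completeness in Section 3, and derive APX-hardness of both problems in Section 4. Section 5 concludes the paper.

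## 2 Preliminaries

A probabilistic network $\mathcal{B}$ consists of an acyclic directed graph, a finite set of values $\Omega(X)$ for each node $X$, and a table for each node that lists its distribution for every configuration of its parents. As in [KBT08], all probabilities are rational and the tables are written out in full.

### 2.1 Interpretations

**Definition 1 (interpretation).** An *interpretation* $I_X$ of a node $X$ is a total ordering of $\Omega(X)$. An interpretation $I$ of the network consists of one interpretation for every node.

A real function on $\Omega(X)$ is *monotone along* $I_X$ if it is non-decreasing or non-increasing when its argument runs through $\Omega(X)$ in the order $I_X$. For a node with three values, we speak of its *first*, *middle* and *last* value.

### 2.2 Local monotonicity

**Definition 2 (monotone arc).** Fix an interpretation of the network and an arc $(X,Y)$. For a configuration $\mathbf{z}$ of the other parents of $Y$, let $F(y \mid x\mathbf{z}) = \Pr(Y \le y \mid x\mathbf{z})$, where $\le$ refers to $I_Y$. The arc is *isotone* if $x \mapsto F(y \mid x\mathbf{z})$ is non-increasing along $I_X$ for all $y$ and $\mathbf{z}$. It is *antitone* if all these functions are non-decreasing. In either case it is *monotone*.

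If $Y$ has three values, ordered as $a<b<c$, then $F$ takes the values $\Pr(a \mid x\mathbf{z})$, $1-\Pr(c \mid x\mathbf{z})$ and $1$. The definition then reads as follows.

**Observation 3.** *An arc $(X,Y)$ into a three-valued node is isotone if and only if, for every $\mathbf{z}$, the probability of the first value of $Y$ is non-increasing along $I_X$ and the probability of the last value is non-decreasing. For an antitone arc the two directions are exchanged.*

## 3 Max-Local Monotonicity

Call a node *good* if all its incoming arcs are monotone. In particular, roots are good. The two problems of [KBT08] are the following.

**Max-Local Monotonicity**
**Instance:** A probabilistic network $\mathcal{B}$ and a positive integer $k$, at most the number of arcs.
**Question:** Does some interpretation of $\mathcal{B}$ make at least $k$ arcs monotone?

**Max-Nodes-Local Monotonicity**
**Instance:** A probabilistic network $\mathcal{B}$ and a positive integer $k$, at most the number of nodes.
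**Question:** Does some interpretation of $\mathcal{B}$ make at least $k$ nodes good?

We reduce from Max-Cut. For an undirected graph $\mathbf{G}=(\mathbf{V},\mathbf{E})$ and a set $S\subseteq \mathbf{V}$, let $\mathrm{cut}(S)$ be the number of edges with exactly one endpoint in $S$, and let $\mathrm{mc}(\mathbf{G})=\max_S \mathrm{cut}(S)$. Given $\mathbf{G}$ and a positive integer $t\le|\mathbf{E}|$, it is NP-complete to decide whether $\mathrm{mc}(\mathbf{G})\ge t$ [GJS76].

### 3.1 NP-completeness proof

Let $\mathbf{G}$ have $n$ vertices and $m$ edges. The network $\mathcal{B}_{\mathbf{G}}$ has the following nodes, all with values $\{0,1,2\}$:

- for each vertex $X$, a root $X$ with the uniform distribution;
- for each edge $\{X,Y\}$, with its endpoints named in either order, a node $E$ with parents $X$ and $Y$.

Let a bar exchange the values 1 and 2, so that $\bar 0=0$, $\bar 1=2$ and $\bar 2=1$. Every node $E$ has the table

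$$
\Pr(1\mid x,y)=\frac{x+\bar y}{6},\qquad
\Pr(2\mid x,y)=\frac{\bar x+y}{6},\qquad
\Pr(0\mid x,y)=\frac{[x=0]+[y=0]}{2},
$$

where a bracket is 1 if its condition holds and 0 otherwise. These numbers sum to 1, because $x+\bar x+3[x=0]=3$ for every value $x$.

The two sides of a cut will be represented by the interpretations

$$
\sigma_1=(0<1<2) \qquad\text{and}\qquad \sigma_2=(0<2<1).
$$

The function $x\mapsto x$ increases along $\sigma_1$, and it is monotone only along orderings with middle value 1. Likewise, $x\mapsto\bar x$ increases along $\sigma_2$, and it is monotone only along orderings with middle value 2.

**Lemma 4.** *Let $E$ have parents $X$ and $Y$ as above.*

*(a) If an interpretation makes both $(X,E)$ and $(Y,E)$ monotone, then one parent has middle value 1 and the other has middle value 2.*

*(b) If $I_X,I_Y\in\{\sigma_1,\sigma_2\}$, then $I_E$ can be chosen so that $(X,E)$ is monotone and, when $I_X\neq I_Y$, so is $(Y,E)$.*

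*Proof.* (a) At least one of the values 1 and 2 is first or last in $I_E$. If this holds for 1, then by Observation 3 the function $x+\bar y$ is monotone in $x$ along $I_X$ and in $y$ along $I_Y$. So $X$ has middle value 1 and $Y$ has middle value 2. If it holds for 2, the same argument for $\bar x+y$ gives middle values 2 and 1.

(b) Let $I_X=\sigma_j$, and order the values of $E$ with 0 first and $j$ last. Both parents have 0 first, so $\Pr(0\mid x,y)$ is non-increasing in each argument. Moreover, $\Pr(j\mid x,y)$ increases in $x$ along $\sigma_j$ and in $y$ along $\sigma_{3-j}$. By Observation 3, the arc $(X,E)$ is isotone, and so is $(Y,E)$ if $I_Y=\sigma_{3-j}$. □

**Theorem 5.** *Max-Local Monotonicity and Max-Nodes-Local Monotonicity are both NP-complete, and remain so when every node has three values and at most two parents.*

*Proof.* Given an interpretation, an arc is tested by comparing partial sums of rows in the table of its child. This takes polynomial time, so both problems are in NP.

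The network $\mathcal{B}_{\mathbf{G}}$ obeys the stated restrictions and can be built in polynomial time. For any interpretation $I$ of it, let $\mathrm{arcs}(I)$ be the number of monotone arcs, $\mathrm{nodes}(I)$ the number of good nodes, and $S_I$ the set of vertices with middle value 1. By Lemma 4(a), both arcs of an edge can be monotone only if $S_I$ cuts that edge. Hence

$$
\mathrm{arcs}(I)\le m+\mathrm{cut}(S_I),\qquad \mathrm{nodes}(I)\le n+\mathrm{cut}(S_I). \tag{1}
$$

Conversely, take a maximum cut and assign $\sigma_1$ to one side and $\sigma_2$ to the other. Lemma 4(b), applied to each edge separately, gives at least one monotone arc for every edge and two for every cut edge. Together with (1), this yields

$$
\max_I \mathrm{arcs}(I)=m+\mathrm{mc}(\mathbf{G}),\qquad \max_I \mathrm{nodes}(I)=n+\mathrm{mc}(\mathbf{G}). \tag{2}
$$

Thus the Max-Cut instance $(\mathbf{G},t)$ reduces to the first problem with $k=m+t$, and to the second with $k=n+t$. □

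The zeros in the table are inessential. Replacing every entry $p$ by $(6p+1)/9$ makes all probabilities positive and preserves every comparison in Observation 3. The bound of three values, however, cannot be lowered unless P = NP. A binary variable can only be reordered by reversal, which does not affect whether an arc is monotone.

## 4 Non-Approximability

We now regard the two problems as maximization problems. Max-Cut is APX-hard under PTAS reductions, and in particular has no polynomial time approximation scheme unless P = NP [PY91, ALM+98, KMSV98]. As in [KBT08], we transfer hardness by an L-reduction.

An *L-reduction* [PY91] between maximization problems consists of two polynomial time maps and two constants $\alpha,\beta>0$. The first map sends an instance of the source problem to an instance of the target problem whose optimum is at most $\alpha$ times as large. The second sends any solution of that target instance with absolute error $d$ back to a solution with absolute error at most $\beta d$. Relative errors therefore grow by at most a factor $\alpha\beta$, and APX-hardness passes from the source to the target.

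**Corollary 6.** *The maximization versions of Max-Local Monotonicity and Max-Nodes-Local Monotonicity are APX-hard, even when every node has three values and at most two parents.*

*Proof.* Delete the isolated vertices of $\mathbf{G}$, so that $n\le 2m$, and use the maps $\mathbf{G}\mapsto\mathcal{B}_{\mathbf{G}}$ and $I\mapsto S_I$. A uniformly random set of vertices cuts $m/2$ edges on average, so $m\le 2\,\mathrm{mc}(\mathbf{G})$. By (2), the two optima are at most $3\,\mathrm{mc}(\mathbf{G})$ and $5\,\mathrm{mc}(\mathbf{G})$. Subtracting (1) from (2) shows that, for either objective, $\mathrm{mc}(\mathbf{G})-\mathrm{cut}(S_I)$ is at most the absolute error of $I$. We obtain L-reductions with $\beta=1$, and with $\alpha=3$ and $\alpha=5$ respectively. □

## 5 Conclusion

Subdividing every edge of a graph, and placing one fixed table on the new nodes, turns Max-Cut into the problem of ordering values for local monotonicity. This recovers the NP-completeness and APX-hardness results of [KBT08] with the same bound of three values per variable, and gives APX-hardness for the node version by the same argument. Since the tables do not depend on the input, both problems are hard even when all roots share one distribution, all other nodes share one table, and only the graph varies.
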